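# Short Conflicted Cycles Give the Exact LP Bound for Correlation Clustering on Complete Graphs with Bounded Cost Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical linear programming (LP) bound for correlation clustering is, up to an additive constant, the value of a maximum fractional packing of conflicted cycles. Fast algorithms pack short cycles first, or only triangles. We ask which lengths are needed to attain the bound exactly, and we show that on complete graphs of bounded cost ratio the answer does not depend on the number of nodes. If every edge has absolute cost at least 1 and every attractive edge has cost at most $W$, then cycles of length $O(W^3\log^3(2W))$ suffice. For costs $\pm1$, length 7201 suffices and length 3 does not. In general, length $\Omega(\sqrt W)$ is necessary. The proof rests on a theorem about fractional multiflows: in an undirected complete network with unit capacities, any demands that can be routed at all can be routed along paths of at most 151 edges, without extra capacity.

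## 1. Introduction

Correlation clustering asks for a partition of a graph whose edges are attractive or repulsive (Bansal et al., 2004). A cycle with exactly one repulsive edge is called *conflicted*, since every partition disagrees with one of its edges. Fractional packings of conflicted cycles therefore give lower bounds on the weight of disagreements. The best such bound is that of the canonical LP relaxation.

Lange et al. (2018) turn this fact into a fast heuristic, Iterative Cycle Packing (ICP), which packs conflicted cycles in rounds of increasing length $\ell=3,4,\dots$. They also discuss two ways of discarding constraints from the relaxation. One may keep only the chordless cycles, which in a complete graph are the triangles, of all sign patterns. Or one may keep only the conflicted cycles, of all lengths, which yields the packing structure. This suggests a question. *In a complete graph, can we keep only cycles that are both conflicted and of bounded length, and lose nothing?*

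We answer this question in three parts. Firstly, the answer is yes whenever attractive costs exceed the smallest absolute cost by at most a fixed factor $W$. Some maximum packing then uses only cycles of length $L=O(W^3\log^3(2W))$ (Theorem 2). Moreover, every optimal solution of the covering LP truncated at length $L$ satisfies all the omitted constraints (Corollary 1). For $W=1$, which includes unweighted correlation clustering and cluster deletion, we obtain $L=7201$. To our knowledge, the only length previously known to suffice was the number of nodes.

Secondly, we prove a rerouting theorem on which this result depends. In a complete network with capacities in $[1,W]$, every feasible fractional multiflow can be replaced by one that meets the same demands and uses paths of $O(W\log(2W))$ edges (Theorem 1). The shortening results known to us give up some capacity or throughput. Ours applies even when every edge is saturated.

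Thirdly, we give examples that limit possible improvements. Triangles do not suffice for costs $\pm1$, the length must grow at least like $\sqrt W$, and completeness cannot be dropped. We do not determine the optimal constants or the optimal dependence on $W$.

## 2. Related Work

Chopra & Rao (1993) study the cycle inequalities of the multicut polytope. The formulation by conflicted cycles goes back to Charikar et al. (2005) and Demaine et al. (2006), and Lange et al. (2018) develop it for general weighted graphs. For complete graphs with costs $\pm1$, the LP can be rounded within a factor of 2.06 (Chawla et al., 2015). Our assumption on the costs is the model of asymmetric classification errors of Jafarov et al. (2020).

Packings of conflicted triangles underlie the analysis of Ailon et al. (2008). Veldt (2022) observes that the triangle bound is very close to the full LP bound in practice, and equal to it in his experiments on cluster deletion. Adriaens & Tatti (2026) and Cao & Xu (2026) compare integral triangle covers with optimal clusterings.

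Closest to our work, Cao et al. (2024) define the truncated programs for every length. For costs $\pm1$, they prove that the triangle bound is within a factor of 2.4 of the optimum. They note that exactness is known when paths of $|V|-1$ edges are allowed, and they ask for a trade-off between length and quality. We show that this trade-off ends at a constant length.

In a complete network with unit capacities, routing through a random intermediate node (Valiant & Brebner, 1981) meets any feasible demands with two hops and twice the capacity. The shortening lemma of Kolman & Scheideler (2006) gives $O(1/\varepsilon)$ hops at a loss of a factor $1+\varepsilon$. Theorem 1 removes the loss.

Two of our tools adapt standard ideas. The balanced allocation in Lemma 1 is a lexicographically optimal flow in the sense of Megiddo (1974). Lemma 3 removes sparse cuts, as in expander decompositions (Kannan et al., 2004).

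## 3. Problem Formulations

### 3.1. Cycle Covering and Packing

Let $G=(V,E)$ be a simple graph with costs $c\colon E\to\mathbb R\setminus\{0\}$. Let $E^+$ and $E^-$ be the sets of *attractive* edges ($c_e>0$) and *repulsive* edges ($c_e<0$), and let $G^+=(V,E^+)$. A conflicted cycle $C$ consists of a repulsive edge $f_C$ and a path $P_C$ in $G^+$ between the ends of $f_C$. Its length is its number of edges.

Let $\mathcal C_\ell$ be the set of conflicted cycles of length at most $\ell$. The *packing LP* and its dual, the *covering LP*, are

$$\nu_\ell(c)=\max\Big\{\sum_{C\in\mathcal C_\ell}y_C \;:\; y\ge0,\ \sum_{C\ni e}y_C\le|c_e|\ \ \forall e\in E\Big\},\tag{1}$$

$$\nu_\ell(c)=\min\Big\{\sum_{e\in E}|c_e|\hat x_e \;:\; \hat x\ge0,\ \sum_{e\in C}\hat x_e\ge1\ \ \forall C\in\mathcal C_\ell\Big\}.\tag{2}$$

We write $\nu(c)$ for the value with no restriction on length. The canonical LP relaxation of the minimum cost multicut problem has value $\nu(c)+\sum_{e\in E^-}c_e$ (Lange et al., 2018, Lemma 2 and Section 5).

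**Definition 1.** Let $W\ge1$. An instance $(G,c)$ is *$W$-bounded* if $G$ is complete and every edge satisfies $|c_e|\ge1$ and $c_e\le W$.

Repulsive costs may be arbitrarily large in absolute value. Thus cluster deletion, which puts prohibitive costs on the repulsive edges, is 1-bounded.

### 3.2. Multiflows

A *flow* $y$ assigns a weight $y_P\ge0$ to each path $P$ of an undirected graph. Paths are simple and have at least one edge. A path is *used* if $y_P>0$. The *value* of the flow is $|y|=\sum_Py_P$, and the *load* of an edge $e$ is $\sum_{P\ni e}y_P$. We apply the same words to packings of cycles.

A flow *meets* demands $\delta_{uv}\ge0$ if, for each pair $uv$, the paths between $u$ and $v$ have total weight $\delta_{uv}$. We write $|P|$ for the number of edges of $P$, and $x(P)=\sum_{e\in P}x_e$.

## 4. Counting Chords

In this section, we show that flows on long shortest paths force the existence of many distinct chords. This is clear for a single path. In general, the difficulty is that many paths may share the same chords.

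### 4.1. Exchange Families

The *frame* of an oriented path with at least three edges is the quadruple $(u,a,b,v)$ of its first two and last two nodes.

**Definition 2.** A set $\mathcal Q\subseteq V^4$ is an *exchange family* if

1. $(u,a,b,v)\in\mathcal Q$ implies $(v,b,a,u)\in\mathcal Q$, and
2. $(u,a,b,v),(u,a',b,v')\in\mathcal Q$ imply $(u,a',b,v)\in\mathcal Q$.

We denote by $Y(\mathcal Q)$ the set of ordered pairs $(u,b)$ such that $(u,a,b,v)\in\mathcal Q$ for some $a,v$.

**Lemma 1.** *Let $\mathcal Q$ be an exchange family and $y$ a flow with loads at most $W$. Suppose that every used path, in some orientation, has $N$ subpaths with frames in $\mathcal Q$, with distinct first edges and distinct last edges. Then $2N|y|\le W\,|Y(\mathcal Q)|$.*

*Proof.* Let each $(u,b)\in Y(\mathcal Q)$ distribute one unit among its *eligible* pairs, namely those $(u,a)$ for which $(u,a,b,v)\in\mathcal Q$ for some $v$. Let $\rho(u,a)$ be the total that $(u,a)$ receives, so that $\sum\rho=|Y(\mathcal Q)|$. Choose the distribution to minimize $\sum\rho^2$. Then each $(u,b)$ gives only to eligible pairs of minimum $\rho$, since otherwise a small shift would decrease the sum.

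Fix $(u,a,b,v)\in\mathcal Q$, and put $\alpha=\rho(u,a)$ and $\beta=\rho(v,b)$. Consider all pairs $(a',b')$ with

$$(u,a',b',v)\in\mathcal Q,\qquad\rho(u,a')\le\alpha,\qquad\rho(v,b')\le\beta .$$

Let $A$ and $B$ be the sets of their first and second entries. Both sets are nonempty.

For $b'\in B$, the pair $(u,b')$ has an eligible pair with $\rho\le\alpha$. It therefore gives only to pairs $(u,a'')$ with $\rho(u,a'')\le\alpha$. By the exchange property, $(u,a'',b',v)\in\mathcal Q$, and so $a''\in A$. Hence $|B|\le\alpha|A|$. The same argument for the reversed quadruples gives $|A|\le\beta|B|$. Thus $\alpha\beta\ge1$, which implies

$$\rho(u,a)+\rho(v,b)\ge2 .$$

On a used path $P$, the $N$ subpaths involve $2N$ distinct ordered pairs: their first edges directed forward and their last edges directed backward. Therefore $\sum_{st\in P}(\rho(s,t)+\rho(t,s))\ge2N$. Multiplying by $y_P$ and summing over $P$ gives $2N|y|\le W\sum\rho$. $\square$

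### 4.2. Long Geodesics

Let $D$ be a metric on $V$, with positive distances between distinct nodes. A walk in the complete graph on $V$ is a *geodesic* if it has at least one edge and its $D$-length equals the distance between its ends. Every geodesic is a path. Replacing a subpath of a geodesic by another geodesic with the same ends yields a geodesic.

Let $S(D)$ be the set of pairs that are joined by a geodesic with at least two edges. Equivalently, $uv\in S(D)$ if $D(u,v)=D(u,w)+D(w,v)$ for some $w\notin\{u,v\}$.

**Lemma 2.** *Let $y$ be a flow on geodesics with loads at most $W$. For every integer $m\ge4$,*

$$\sum_Py_P\,(|P|-m)\le\frac{6W\,|S(D)|}{m-3}.\tag{3}$$

The proof takes from LP duality a new way of measuring geodesics, under which chords of different spans fall into disjoint classes.

*Proof.* By scaling, assume $W=1$. Let $\mu(m)$ be the maximum of the left-hand side of (3) over all flows on geodesics with loads at most 1, and let $y$ attain it. An optimal dual solution is a vector $z\ge0$ with $z(P)\ge|P|-m$ for all geodesics $P$, with equality for the used ones.

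Define the *gain* of an edge as $g_e=1-z_e\le1$. Every geodesic has gain at most $m$, and every used geodesic has gain exactly $m$. Let $\Gamma(u,v)$ be the largest gain of a geodesic between $u$ and $v$, and call a geodesic *best* if it attains this value. Used geodesics are best. Subpaths of best geodesics are best. Replacing such a subpath by another best geodesic with the same ends yields a best geodesic.

For $i\ge1$, let $\mathcal Q_i$ consist of the frames of those best geodesics whose gain lies in $(3i,3i+2)$ and whose first and last edges have positive gain. These geodesics have at least four edges. The set $\mathcal Q_i$ is closed under reversal. Given two such geodesics with frames $(u,a,b,v)$ and $(u,a',b,v')$, replace the part of the first from $u$ to $b$ by that of the second. The result shows that $(u,a',b,v)\in\mathcal Q_i$. So $\mathcal Q_i$ is an exchange family.

If $(u,b)\in Y(\mathcal Q_i)$, then $ub\in S(D)$ and $\Gamma(u,b)\in(3i-1,3i+2)$. These intervals are disjoint, so

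$$\sum_{i\ge1}|Y(\mathcal Q_i)|\le2|S(D)|.\tag{4}$$

Now traverse a used geodesic. For $t=0,\dots,m-1$, let $e_t$ be the first edge after which the accumulated gain exceeds $t$. Gains are at most 1, so the accumulated gain lies in $(t-1,t]$ just before $e_t$ and in $(t,t+1]$ just after it. The edges $e_0,\dots,e_{m-1}$ are therefore distinct, appear in this order and have positive gain.

For $0\le t<m-3i$, the subpath that starts with $e_t$ and ends with $e_{t+3i}$ has gain in $(3i,3i+2)$. Hence Lemma 1 applies to $\mathcal Q_i$ with $N=m-3i$. Together with (4), this gives

$$|y|\sum_{1\le i<m/3}(m-3i)\le|S(D)| .$$

The sum equals $m(m-3)/6$ if 3 divides $m$, and $(m-1)(m-2)/6$ otherwise. In both cases,

$$|y|\le\frac{6|S(D)|}{(m-2)(m-3)} .$$

The flow $y$ is also feasible for the parameter $m+1$, so $\mu(m)\le\mu(m+1)+|y|$. Finally, $\mu(j)=0$ for $j\ge|V|$. Therefore

$$\mu(m)\le\sum_{j\ge m}\frac{6|S(D)|}{(j-2)(j-3)}=\frac{6|S(D)|}{m-3}.\qquad\square$$

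## 5. Multiflows in Complete Networks

In this section, we prove the rerouting theorem. If a limit on the number of edges were binding, the optimal dual lengths would violate a triangle inequality. The most violated edges would then all be saturated by long paths. Section 4 shows that these paths create more such edges than they can saturate.

**Theorem 1.** *Let $W\ge1$, and let $h\ge2$ be an integer with $h>30W\ln h$. Consider a complete graph with capacities $\kappa_e\in[1,W]$. If given demands can be met by a flow that respects the capacities, then they can be met by such a flow whose used paths have at most $h$ edges.*

One may take $h=\lceil60W\ln(30W)\rceil$ in general, and $h=151$ for $W=1$.

*Proof.* The hypothesis implies $h>150$. Consider the LP that maximizes $|y|$ over flows on paths of at most $h$ edges, subject to the capacities and to sending at most the demand $\delta_{uv}$ between each pair $uv$. Its dual minimizes $\sum\kappa_ex_e+\sum\delta_{uv}p_{uv}$ over $x,p\ge0$, subject to

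$$x(P)+p_{uv}\ge1\quad\text{for all }u\text{–}v\text{ paths }P\text{ with }|P|\le h.\tag{5}$$

Let $y$ and $(x,p)$ be optimal. If $x$ satisfies all triangle inequalities, then $x(P)\ge x_{uv}$ for every $u$–$v$ path. In that case (5) holds for paths of all lengths. By duality, the restriction to $h$ edges then loses nothing, and we are done.

Suppose instead that

$$\gamma=\max\{x_{uv}-x_{uw}-x_{wv}: u,v,w\text{ distinct}\}>0 .$$

Setting $D(u,v)=x_{uv}+\gamma$ for $u\ne v$ defines a metric. The set $S=S(D)$ is nonempty and consists of the edges $uv$ at which the maximum is attained. An edge of $S$ can thus be *subdivided*, that is, replaced by two edges, so that the $x$-length drops by $\gamma$. Edges of $S$ have $x_e\ge\gamma>0$. By complementary slackness, they have load $\kappa_e\ge1$.

Let $\Phi_j$ be the total weight of the used paths that have at least $j$ edges in $S$. Summing the loads over $S$ gives

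$$|S|\le\sum_{j=1}^h\Phi_j.\tag{6}$$

We derive a contradiction by bounding each $\Phi_j$.

**Minimal walks.** Call a walk with distinct ends *minimal* if it has at most $h$ edges and minimum $x$-length among all such walks with the same ends. Used paths are minimal, by complementary slackness. We need two facts.

*(a) A minimal walk containing an edge of $S$ is a path with exactly $h$ edges.*

If it had fewer edges, subdividing would shorten it. If it repeated a node, deleting a closed subwalk would give a minimal walk with fewer edges. The deleted part would have $x$-length zero and hence no edge of $S$. This contradicts the first statement.

*(b) Let $Q$ be a subpath of such a walk $P$. If at least $|Q|-1$ edges of $P$ outside $Q$ lie in $S$, then $Q$ is a geodesic.*

Replace $Q$ by the edge $uv$ between its ends, and subdivide $|Q|-1$ edges of $S$ outside $Q$. The number of edges is unchanged. Minimality gives $x_{uv}\ge x(Q)+(|Q|-1)\gamma$, which says that $D(u,v)$ is at least the $D$-length of $Q$.

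**A bound for all $j$.** Let $\mathcal Q$ consist of the frames of three-edge subpaths of minimal walks that have an edge of $S$ outside the subpath. This set is closed under reversal. If $(u,a,b,v)\in\mathcal Q$, then $u,a,b$ is a geodesic by (b). So $ub\in S$ and

$$x_{ua}+x_{ab}=x_{ub}-\gamma .$$

If also $(u,a',b,v')\in\mathcal Q$, the same equation holds for $a'$. Replacing $a$ by $a'$ in the first walk therefore gives a minimal walk with the same edges outside the subpath. Hence $\mathcal Q$ is an exchange family, and $|Y(\mathcal Q)|\le2|S|$.

By (a), a used path containing an edge of $S$ has at least $h-5$ three-edge subpaths that avoid this edge. Lemma 1, applied to the flow on these paths, yields

$$\Phi_j\le\Phi_1\le\frac{W|S|}{h-5}.\tag{7}$$

**A bound for $j>50$.** Define $r$ by $1/r=1/j+2/h$. Then $r\ge30$.

Let $P$ be a used path with $j'\ge j$ edges in $S$. Give these edges size 2 and all others size 1, so that $P$ has size $h+j'$. Cut $P$ into consecutive pieces, closing each piece as soon as its size reaches $j'$. The last piece may be smaller. There are at most $h/j'+2\le h/r$ pieces, each of size at most $j'+1$.

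If a piece $Q$ has $s$ edges in $S$, then $|Q|+s\le j'+1$. So $j'-s\ge|Q|-1$ edges of $S$ lie on $P$ outside $Q$, and $Q$ is a geodesic by (b). Assign the weight $y_P$ to each piece of $P$, for all such paths $P$. The resulting flow has loads at most $W$, and Lemma 2 gives

$$\Phi_j\cdot\frac hr\,(r-m)\le\frac{6W|S|}{m-3}\qquad\text{for every integer }m\ge4 .$$

Take an integer $m$ nearest to $(r+3)/2$. Then

$$(r-m)(m-3)\ge\frac{(r-3)^2-1}{4}\ge\frac{r(r-6)}4\ge\frac{r^2}5 ,$$

and consequently

$$\Phi_j\le\frac{30W|S|}{h}\Big(\frac1j+\frac2h\Big).\tag{8}$$

**Summation.** Insert (7) for $j\le50$ and (8) for $j>50$ into (6), and divide by $|S|$. Using $50/(h-5)\le52/h$ and $112<30\ln50$, we obtain

$$1\le\frac Wh\Big(52+30\ln\frac h{50}+60\Big)\le\frac{30W\ln h}{h}<1 .$$

This contradiction completes the proof. $\square$

## 6. Short Conflicted Cycles

A packing of conflicted cycles is a flow in $G^+$, and $G^+$ is in general not complete. In this section, we fill its gaps. We show that each repulsive edge can be made to act as a link of small capacity, represented by short attractive paths.

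### 6.1. Removing Sparse Cuts

Consider a graph with positive edge lengths. Call a path *straight* if it is a shortest path between its ends and has length less than 1. For an edge set $X$, let $\Delta(X)$ be the set of node pairs that are joined by a straight path, but by none that avoids $X$.

**Lemma 3.** *Let $K>1$, and let $k$ be a positive integer with $(1-1/K)^{k-1}<1/K$. There is an edge set $X$ such that*

1. *$|\Delta(X)|\ge K|X|$, and*
2. *every pair outside $\Delta(X)$ that is joined by a straight path is joined by one with at most $k$ edges.*

*Proof.* Choose $X$ to maximize $|\Delta(X)|-K|X|$. Comparison with the empty set gives the first property.

Let $u,v$ be joined by a straight path that avoids $X$. Let $H$ be the union of all such paths, directed from $u$ to $v$. Along each arc, the distance from $u$ increases by the length of the arc. So $H$ is acyclic, and its directed paths are straight. If $a$ reaches $b$ in $H$, then every straight $a$–$b$ path that avoids $X$ extends to a straight $u$–$v$ path that avoids $X$. It is thus a directed path of $H$. By the choice of $X$, it follows that

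$$\text{deleting }t\text{ arcs of }H\text{ destroys reachability for at most }Kt\text{ pairs.}\tag{9}$$

The *depth* of a node of $H$ is the least number of arcs on a path to it from $u$. Let $n_i$ be the number of nodes of depth at least $i$. We claim that

$$n_{i+1}\le(1-1/K)\,n_i\qquad(i\ge1).\tag{10}$$

Start with the set $R$ of all nodes of depth at least $i$. We regard each node as reaching itself. While $R\ne\emptyset$, perform the following step.

Among the nodes of depth less than $i$ that reach $R$, take a node $a$ that is last in a topological order. There is one, because $u$ reaches every node. Let $R_a$ be the set of nodes in $R$ that $a$ reaches, and let $B$ be the set of out-neighbors of $a$ that reach $R$. By the choice of $a$, all nodes of $B$ have depth exactly $i$. Deleting the arcs from $a$ to $B$ separates $a$ from $R_a$, so $|R_a|\le K|B|$ by (9). Remove $R_a$ from $R$.

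After this step, no node of $B$ reaches $R$. The sets $B$ of different steps are therefore disjoint. Summing over the steps gives $n_i\le K(n_i-n_{i+1})$, which is (10).

Let $r$ be the depth of $v$. We may assume $r\ge2$. Deleting all arcs into $v$ destroys reachability for $n_1$ pairs, so $v$ has at least $n_1/K$ in-neighbors. Each has depth at least $r-1$. Hence

$$n_1/K\le n_{r-1}\le(1-1/K)^{r-2}\,n_1 .$$

By the hypothesis on $k$, this forces $r\le k$. $\square$

### 6.2. Reserving a Share of Every Repulsive Edge

**Definition 3.** A pair of integers $k,h\ge2$ is *admissible* for $W$ if, with $K=2W+1$,

$$(1-1/K)^{k-1}<1/K\qquad\text{and}\qquad h>30(k+4)W\ln h .$$

Given such a pair, a conflicted cycle $C$ is *short* if $|P_C|\le k$, and *long* otherwise.

**Lemma 4.** *Let $(G,c)$ be $W$-bounded, let $(k,h)$ be admissible for $W$, and put $\theta=1/(k+3)$. There is a packing of value $\nu(c)$ such that*

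$$\sum_{C\text{ long},\ f_C=f}y_C\le|c_f|-\theta\qquad\text{for all }f\in E^-.\tag{11}$$

*Proof.* Fix $\eta>0$, a perturbation that will make all edge lengths positive. Maximize $\sum_C(1-\eta|P_C|)\,y_C$ over all packings that satisfy (11), and let $y$ be optimal. Let $x_e$, $p_f$ and $q_f$ be optimal dual variables for the attractive capacities, the repulsive capacities and (11), respectively.

Give each edge of $G^+$ the length $\lambda_e=x_e+\eta$. Write $d(e)$ for the distance in $G^+$ between the ends of an edge $e$ of $G$. The dual constraints for the cycles $C$ through $f\in E^-$ read

$$\lambda(P_C)\ge1-p_f\quad(C\text{ short}),\qquad\lambda(P_C)\ge1-p_f-q_f\quad(C\text{ long}).$$

Let $A=\{f\in E^-:q_f>0\}$. We show that $A$ is empty. Complementary slackness gives three facts.

*(i) Let $f\in A$.* The long cycles through $f$ have total weight $|c_f|-\theta\ge1-\theta$, so the short ones have total weight at most $\theta$. It follows that $d(f)=1-p_f-q_f<1$. The paths of the used long cycles through $f$ are straight. No straight path between the ends of $f$ has at most $k$ edges.

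*(ii) Let $f\in E^-\setminus A$.* The paths of all used cycles through $f$ are shortest paths. If $d(f)<1$, then $p_f>0$, so these paths are straight and have total weight $|c_f|\ge1$.

*(iii) Let $Z=\{e\in E^+:\lambda_e>d(e)\}$.* An edge of $Z$ has $x_e>0$, because $d(e)\ge\eta$. It therefore has load at least 1. It lies on no shortest path, so by (i) and (ii) its load comes from short cycles through edges of $A$. Thus $|Z|\le k\theta|A|$.

Apply Lemma 3 to $G^+$ with $K=2W+1$. Let $X$ be the resulting set, and write $\Delta=\Delta(X)$. By (i), $A\subseteq\Delta$. Every straight path between a pair in $\Delta$ meets $X$, and the total load on $X$ is at most $W|X|$. Hence (i) and (ii) give

$$(1-\theta)|A|\ \le\ |\Delta\cap E^-|-\theta|A|\ \le\ W|X|.\tag{12}$$

Since $G$ is complete, every other pair in $\Delta$ is an attractive edge. Such an edge lies in $Z$, or else it is itself a straight path and lies in $X$. Therefore

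$$(2W+1)|X|\le|\Delta|\le|X|+k\theta|A|+W|X|+\theta|A| .$$

So $W|X|\le(k+1)\theta|A|$. On the other hand, $1-\theta=(k+2)\theta$, so (12) gives $W|X|\ge(k+2)\theta|A|$. Thus $A=\emptyset$.

It follows that $(x,p)$ is dual feasible for the program without (11). Hence $y$ maximizes the perturbed objective over all packings. Any limit point of these solutions as $\eta\to0$ has value $\nu(c)$ and satisfies (11). $\square$

### 6.3. Exactness of the Truncated Programs

**Theorem 2.** *Let $(G,c)$ be $W$-bounded, let $(k,h)$ be admissible for $W$, and put $L=kh+1$. Then*

$$\nu_L(c)=\nu(c).$$

*One may take $L=O(W^3\log^3(2W))$ in general, and $L=7201$ for $W=1$.*

*Proof.* Take the packing $y$ from Lemma 4, and put $s=1/(k+4)$. For $f\in E^-$, let $\sigma_f$ be the total weight of short cycles through $f$, and let $\tau_f$ be the unused capacity of $f$. By (11), $\sigma_f+\tau_f\ge\theta$. Hence

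$$\alpha_f:=\frac{s}{\sigma_f+\tau_f}\le\frac s\theta=1-s .$$

From each short cycle $C$ through $f$, *reserve* the weight $\alpha_fy_C$.

**A complete network.** Give each repulsive edge the capacity $s$. Give each attractive edge $e$ the capacity $c_e$ minus the reserved weight passing through $e$. The reserved weight is at most $(1-s)c_e$, so all capacities lie in $[s,W]$.

Send the unreserved weight of each cycle $C$ along $P_C$, and send $s$ units directly along each repulsive edge. This flow respects the capacities. Between the ends of $f\in E^-$ it sends the amount

$$\delta_f=\sum_{C\ni f}y_C-\alpha_f\sigma_f+s=\sum_{C\ni f}y_C+\alpha_f\tau_f\le|c_f| .$$

Its value is $\nu(c)+\sum_f\alpha_f\tau_f$. After scaling by $1/s$, Theorem 1 applies with $(k+4)W$ in place of $W$. It yields a flow that meets the same demands, respects the same capacities and uses paths of at most $h$ edges.

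**Eliminating repulsive edges.** On each used path of this flow, treat each repulsive edge $f$ independently as follows. For each short cycle $C$ through $f$, replace $f$ by $P_C$ with probability $\alpha_fy_C/s$. With the remaining probability $\alpha_f\tau_f/s$, discard the entire path. Distribute the weight of the path over the outcomes according to their probabilities.

Each repulsive edge has load at most $s$. So the total weight discarded is at most $\sum_f\alpha_f\tau_f$. For the same reason, the load added to an attractive edge is at most the weight that was reserved on it.

We are left with walks in $G^+$ of at most $kh$ edges each, with total weight at least $\nu(c)$ and with load at most $c_e$ on each $e\in E^+$. Each walk joins the ends of a repulsive edge $f$, and the walks for $f$ have total weight at most $\delta_f\le|c_f|$. Shorten each walk to a path and close it with its repulsive edge. The result is a feasible solution of (1) for $\ell=L$, of value at least $\nu(c)$.

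**Parameters.** The choices $k=\lceil K\ln K\rceil+1$ and $h=\lceil2M\ln M\rceil$, with $M=30(k+4)W$, are admissible. They give $L=O(W^3\log^3(2W))$. For $W=1$, the pair $(4,1800)$ is admissible, since $(2/3)^3<1/3$ and $240\ln1800<1799$. $\square$

The truncated covering LP has not only the same value as the full one, but also the same optimal solutions.

**Corollary 1.** *Under the assumptions of Theorem 2, every optimal solution $\hat x$ of (2) with $\ell=L$ satisfies $\sum_{e\in C}\hat x_e\ge1$ for all conflicted cycles $C$.*

*Proof.* Suppose the inequality fails for some $C$. Obtain $c'$ by increasing $|c_e|$ by $\varepsilon>0$ on the edges of $C$. The new instance is $(W+\varepsilon)$-bounded. The inequalities in Definition 3 are strict, so $(k,h)$ remains admissible for small $\varepsilon$. Adding weight $\varepsilon$ on $C$ to a maximum packing shows that $\nu(c')\ge\nu(c)+\varepsilon$. On the other hand, $\hat x$ is feasible for the truncated covering LP of $c'$, so

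$$\nu_L(c')\le\nu_L(c)+\varepsilon\sum_{e\in C}\hat x_e<\nu(c)+\varepsilon .$$

This contradicts Theorem 2. $\square$

## 7. Examples

In this section, we bound the necessary lengths from below. Completeness cannot be dropped: if $G$ is a single conflicted cycle with costs $\pm1$, then $\nu(c)=1$, while $\nu_\ell(c)=0$ for all $\ell<|V|$.

### 7.1. Unit Costs

**Lemma 5.** *There is a complete graph on 13 nodes with costs $\pm1$ such that $\nu_3(c)\le17$ and $\nu(c)=18$. On the same graph with unit capacities, there are feasible demands that cannot be met with paths of at most two edges.*

*Proof.* Take classes $V_1,\dots,V_5$ of sizes $3,3,1,4,2$. An edge between $V_i$ and $V_j$ has *span* $|i-j|$. It is attractive if its span is at most 2, and repulsive otherwise. Every conflicted triangle contains an edge of span 2. There are $3+12+2=17$ such edges, so $\nu_3(c)\le17$.

For each of the index sets $124$, $134$, $245$, $235$ and $2345$, consider the cycles that visit one node of each listed class, in increasing order. Spread the total weights $9$, $3$, $3$, $2$ and $1$, respectively, uniformly over these cycles. The edges between two given classes are loaded equally, with the following totals.

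| Classes | 12 | 13 | 23 | 24 | 34 | 35 | 45 | 14 | 25 |
|---|---|---|---|---|---|---|---|---|---|
| Total load | 9 | 3 | 3 | 12 | 4 | 2 | 4 | 12 | 6 |
| Number of edges | 9 | 3 | 3 | 12 | 4 | 2 | 8 | 12 | 6 |

This is a packing of value 18. It is maximum, because the clustering $\{V_1\cup V_2\cup V_3,\ V_4\cup V_5\}$ has 18 disagreements.

For the second statement, route this packing along the paths $P_C$, and send one more unit directly along each of the 24 repulsive edges. The demands met in this way sum to 42. A path of at most two edges between the ends of a repulsive edge contains an edge of span at least 2. There are only $17+24=41$ such edges. $\square$

Both the cover and the clustering above use only attractive edges. The gap therefore persists when the repulsive costs are made prohibitive, so the two cluster deletion bounds that agree in the experiments of Veldt (2022) can differ. The example also separates the minimum triangle cover from the clustering optimum. Cao & Xu (2026) first obtained such a separation, with a larger ratio, on 31 nodes.

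### 7.2. Large Cost Ratios

**Lemma 6.** *Let $W\ge2$ and $r=\lfloor\sqrt{2W}\rfloor$. There is a $W$-bounded instance with $\nu_r(c)<\nu(c)$. There is also a complete network with capacities in $[1,W]$ and a feasible demand that cannot be met with paths of fewer than $r$ edges.*

*Proof.* Take the complete graph on $v_0,\dots,v_r$. It has $r(r-1)/2<W$ edges outside the path $v_0v_1\dots v_r$.

Give the path edges cost $W$, the edge $v_0v_r$ cost $-W$, and all other edges cost $-1$. The cycle through all nodes in order shows that $\nu(c)\ge W$. Every shorter conflicted cycle contains an edge of cost $-1$, so $\nu_r(c)<W$.

For the second statement, give the path edges capacity $W$ and all other edges capacity 1. A demand of $W$ between $v_0$ and $v_r$ is feasible. Every $v_0$–$v_r$ path with fewer than $r$ edges contains an edge of capacity 1, so such paths carry less than $W$ in total. $\square$

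## 8. Conclusion

On complete graphs of bounded cost ratio, conflicted cycles of bounded length determine both the canonical LP bound and the optimal solutions of the covering LP. A cutting plane method that separates shorter conflicted cycles first never needs a longer one. Likewise, the cycles available to ICP in a bounded number of rounds support a maximum packing, although its greedy choices need not find one.

The quantitative questions remain open. For costs $\pm1$, the least sufficient cycle length lies between 4 and 7201. For complete networks with unit capacities, the least sufficient number of hops lies between 3 and 151. We know of no example that excludes the lower value in either case.
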